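# The Price of General Gaussian Priors for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much generalization is lost by expressing prior knowledge through a Gaussian prior. The setting is the noisy linear perceptron with Gaussian inputs and noise of known covariance, where an upper bound is known for the norm of each of several disjoint groups of weights. Errors are worst-case errors, in units of the noise variance. If the best possible learner has error $\epsilon$, we show that the best Gaussian prior has error at most $c\,\epsilon\ln(2+\epsilon)$. The constant $c$ is absolute: it does not depend on the input covariance or on the numbers of weights, groups and examples. The logarithm is necessary. When the number of examples tends to infinity at fixed $\epsilon$, the largest possible error of the best Gaussian prior is $(2+o(1))\,\epsilon\ln\epsilon$ as $\epsilon\to\infty$. For uncorrelated inputs, with a common variance within each group of $M$ weights, the supremum of the ratio of the two errors is exactly $(2j_M/M)^2$, where $j_M$ is the first positive zero of the Bessel function $J_{M/2-1}$. For single weights this is $\pi^2$.

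**Keywords:** Learning and generalization, Gaussian priors, Minimax error, Response function.

## 1 Introduction

Knowledge about an unknown rule is usually passed to a learner through a quadratic penalty, that is, a Gaussian prior. Saad (1996) studied such priors for the noisy linear perceptron with a general Gaussian input distribution. He expressed the generalization error through a response function, and found the optimal weight decay for each group of weights when the inputs are isotropic and the group norms are known. His comparisons are between one Gaussian prior and another. They leave open how much better an arbitrary learner could do with the same kind of information.

We take the information to be an upper bound on the norm of each group, and judge a learner by its error on the least favourable rule obeying these bounds. For isotropic inputs this criterion reproduces Saad's weight decays.

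Most earlier work on the question concerns observations with a fixed design.

- For direct observations, linear estimates are asymptotically optimal over Sobolev ellipsoids (Pinsker, 1980), and within a factor $1.25$ of optimal over boxes aligned with the axes (Donoho, Liu and MacGibbon, 1990).
- The closest general result is that of Juditsky and Nemirovski (2018), for $K$ quadratic constraints and any fixed design. It loses a factor $6\ln(8KM_*^2/\epsilon)$ in squared error, where $M_*$ measures the size of the constraint set. Related bounds of Javanmard and Zhang (2012) and Neykov (2025) also lose logarithms of the size of the problem.

With random inputs, a single constraint is well understood. Weight decay is asymptotically optimal in the isotropic case (Dicker, 2016), and a Gaussian prior is within a constant factor of optimal over any one ellipsoid (Pathak, Wainwright and Xiao, 2024). We know of no earlier bound for several groups and random correlated inputs that is free of the number of groups.

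We find that the loss is controlled by the achievable error itself. It is at most an absolute constant factor whenever that error is below the noise level. When the error $\epsilon$ is large, and the number of examples is much larger, the worst factor is asymptotically $2\ln\epsilon$. Such a loss needs correlated inputs. For uncorrelated inputs we find the exact worst factor for each group size. For a box it is $\pi^2$, about eight times the constant for direct observations.

The upper bound adapts the change of density of Lewis (1978) and the transport map that Barthe (1998) used for the reverse Brascamp–Lieb inequality. The link between minimax error and a Dirichlet eigenvalue is known from the bounded normal mean (Bickel, 1981). Our nonlinear learner is a one-step relative of the M-estimators of Bean, Bickel, El Karoui and Yu (2013). The geometry of the correlated example reflects the $\ell_1$–$\ell_2$ behaviour of Rademacher sums (Montgomery-Smith, 1990).

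Section 2 defines the performance measures and proves the general bound. Sections 3 and 4 treat diagonal and non-diagonal input covariances. Section 5 discusses the results, and two technical lemmas are proved in the appendices.

## 2 Bounding the performance measures

### 2.1 Generalization error

The data are $p$ independent examples
$$
y^\mu=\frac{w^0\cdot x^\mu}{\sqrt N}+\eta^\mu,\qquad x^\mu\sim\mathcal N(0,\Xi),\quad \eta^\mu\sim\mathcal N(0,\sigma^2),
$$
with $\Xi$ positive definite and noise independent of the inputs. The $N$ weights are partitioned into $K$ groups, and the $k$th group of $w^0$ has Euclidean norm at most $R_k>0$. The learner knows $\Xi$, $\sigma$, the groups and the bounds. The generalization error of an estimate $\hat w$ is
$$
\epsilon_g=\frac{1}{N\sigma^2}\,\mathbb E\,(\hat w-w^0)^T\Xi\,(\hat w-w^0).
$$
We consider the infimum of $\sup_{w^0}\epsilon_g$ over three classes of learners:

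- $\epsilon_{\rm gauss}$, over general Gaussian priors, meaning minimizers of $\sum_\mu(y^\mu-w\cdot x^\mu/\sqrt N)^2+w^T\mathcal Bw$ with fixed positive definite $\mathcal B$;
- $\epsilon_{\rm lin}$, over learners that are affine in the outputs and depend arbitrarily on the inputs;
- $\epsilon_{\rm opt}$, over all learners.

Thus $\epsilon_{\rm opt}\le\epsilon_{\rm lin}\le\epsilon_{\rm gauss}$. Randomization does not help, since the loss is convex. Below, $c$ denotes positive absolute constants and $c_\gamma$ constants depending only on $\gamma$. Their values may change from line to line.

**Theorem 1.** *(a) In every such problem,*
$$
\epsilon_{\rm gauss}\le c\,\epsilon_{\rm opt}\ln(2+\epsilon_{\rm opt}).
$$
*(b) For every $\gamma>0$, in every such problem with $\epsilon_{\rm opt}\le p^{1/5}$,*
$$
\epsilon_{\rm gauss}\le \epsilon_{\rm opt}\left[(2+\gamma)\ln(1+\epsilon_{\rm opt})+c_\gamma\right].
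$$

Put $\theta=\Xi^{1/2}w^0/(\sigma\sqrt N)$, whiten the inputs and divide the outputs by $\sigma$. The problem becomes
$$
y=X\theta+\eta,\qquad \epsilon_g=\mathbb E|\hat\theta-\theta|^2,\qquad
\theta\in\Theta=\Big\{\sum_kV_kz_k:\ |z_k|\le1\Big\}. \tag{2.1}
$$
Here the $p\times N$ matrix $X$ and the vector $\eta$ have independent standard Gaussian entries, and $V=[V_1,\dots,V_K]$ is invertible. The law of $X$ is rotation invariant, so every invertible $V$ can be realized, with $R_k=1$ and $\Xi=N\sigma^2V^TV$.

### 2.2 The optimal prior and the response function

The Bayes error for the prior $\mathcal N(0,C)$ is $\Phi(C)=\mathbb E\operatorname{Tr}\Sigma$, where
$$
\Sigma=C-CX^T(I+XCX^T)^{-1}XC .
$$
For invertible $C$ this is $\Sigma=(C^{-1}+X^TX)^{-1}$.

The mean error of an affine learner depends only on the first two moments of the rule. Hence

$$
\epsilon_{\rm lin}\ge\Phi(C)\quad\text{if some centred random }\theta\in\Theta\text{ has covariance }C. \tag{2.2}
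$$

As a minimum of increasing affine functions of $C$, $\Phi$ is increasing and concave. In particular $\Phi(C/b)\ge\Phi(C)/b$ for $b\ge1$. Write $s_1(C)\ge s_2(C)\ge\cdots$ for the eigenvalues of $C$. Then
$$
\Phi(C)\ge\sum_{i>p}s_i(C),\qquad \Phi(C)\ge\sum_i\frac{s_i(C)}{1+p\,s_i(C)}. \tag{2.3}
$$
The first bound holds because $C-\Sigma$ has rank at most $p$. The second is Jensen's inequality.

Define the compact convex set
$$
\mathcal C=\{V\Gamma V^T:\ \Gamma\succeq0,\ \operatorname{Tr}\Gamma_{kk}\le1\text{ for all }k\},
$$
and put $\Phi_*=\max_{\mathcal C}\Phi$. The following saddle-point fact is standard.

**Lemma 1.** $\epsilon_{\rm gauss}\le\Phi_*$.

*Proof.* Let $\mathcal E(C,C')$ be the error of the posterior mean for the prior $\mathcal N(0,C)$ when the rule has second moment $C'$. It is affine in $C'$, with coefficients continuous in $C$. It is at least $\Phi(C')$, with equality if $C=C'$.

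Let $C_*$ be a maximizer, let $C'\in\mathcal C$, and put $C_s=(1-s)C_*+sC'$. Then
$$
\Phi_*\ge\mathcal E(C_s,C_s)\ge(1-s)\Phi_*+s\,\mathcal E(C_s,C').
$$
Letting $s\to0$ gives $\mathcal E(C_*,C')\le\Phi_*$. This applies to $C'=\theta\theta^T$ for every $\theta\in\Theta$. If $C_*$ is singular, use the priors $C_*+sI$ with $s\to0$. ∎

For positive definite $L$ with eigenvalues $l_1\le l_2\le\cdots$, put
$$
\Psi(x)=x+\sum_i\frac{x}{l_i+x}.
$$
Let $\Omega>0$ solve $\Psi(\Omega)=p$. The response function is
$$
G=\sum_i\frac1{l_i+\Omega},\qquad\text{so that}\qquad \Omega=\frac p{1+G}. \tag{2.4}
$$
Up to normalization this is Eq. (2.11) of Saad (1996), which builds on Hertz, Krogh and Thorbergsson (1989) and Sollich (1994). Dimension-free approximations of this kind are developed by Cheng and Montanari (2024). Appendix A proves the version we need.

**Lemma 2.** *For every $\gamma>0$ there is $p_0(\gamma)$ with the following property. If $p\ge p_0$ and $\Phi(L^{-1})\le p^{1/4}$, then $(1-\gamma)G\le\Phi(L^{-1})\le(1+\gamma)G$, for any $N$ and $L$.*

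### 2.3 Lower bounds from nearly Gaussian rules

To prove Theorem 1 we bound $\epsilon_{\rm opt}$ from below in terms of $\Phi_*$. Shrinking a Gaussian until it satisfies all $K$ constraints with high probability can cost a factor $\ln K$. We ask for less: a random rule in $\Theta$ that is close to a vector whose law is nearly Gaussian in relative entropy.

**Lemma 3.** *Let $\theta,\tilde\theta$ be jointly distributed, with $\theta\in\Theta$ and $\mathbb E|\theta-\tilde\theta|^2\le\Delta$. Suppose the law of $\tilde\theta$ has relative entropy at most $\kappa$ with respect to $\mathcal N(0,\tilde C)$, where $\tilde C$ is positive definite. Then for every $\lambda>0$,*
$$
(\sqrt{\epsilon_{\rm opt}}+\sqrt\Delta)^2\ge\Phi\big((\tilde C^{-1}+\lambda I)^{-1}\big)-\frac{2\kappa+p\Delta}{\lambda}. \tag{2.5}
$$
*Moreover,*
$$
(\sqrt{\epsilon_{\rm opt}}+\sqrt\Delta)^2\ge\big(\ln2-2\kappa-(p+2)\Delta\big)\,\Phi(\tilde C). \tag{2.6}
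$$

*Proof.* Draw $(\theta,\tilde\theta)$ independently of $(X,\eta)$ and fix a learner $\hat\theta$. By Minkowski's inequality it suffices to bound $\mathbb E|\hat\theta-\tilde\theta|^2$ below by the right-hand sides.

Fix $X$. Compare the law of $(\tilde\theta,y)$ with the reference law in which $\tilde\theta\sim\mathcal N(0,\tilde C)$ and $y=X\tilde\theta+\eta$. By the chain rule and convexity, the relative entropy is at most $\kappa+\frac12\operatorname{Tr}(X^TXW)$, where $W=\mathbb E(\theta-\tilde\theta)(\theta-\tilde\theta)^T$.

Under the reference law the posterior is Gaussian with covariance $\Sigma=(\tilde C^{-1}+X^TX)^{-1}$. So $\exp(-\lambda|\hat\theta-\tilde\theta|^2/2)$ has mean at most $\det(I+\lambda\Sigma)^{-1/2}$ under that law. The variational inequality for relative entropy gives
$$
\lambda\,\mathbb E\big[|\hat\theta-\tilde\theta|^2\,\big|\,X\big]\ge\ln\det(I+\lambda\Sigma)-2\kappa-\operatorname{Tr}(X^TXW). \tag{2.7}
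$$
Using $\ln(1+x)\ge x/(1+x)$ and averaging over $X$ proves (2.5).

For (2.6), take $\lambda=1/T$ in (2.7), where $T=\operatorname{Tr}\Sigma$. The determinant is then at least $2$. It remains to show that
$$
\mathbb E[T\,X^TX]\preceq(p+2)\,\mathbb E[T]\,I .
$$
Use a basis in which $\tilde C$ is diagonal. The off-diagonal entries vanish, because $T$ is unchanged when a column $X_i$ changes sign.

Multiplying $X_i$ by $s\ge1$ replaces $X$ by $XD$, with $D$ diagonal. It replaces $\Sigma$ by
$$
D^{-1}(D^{-1}\tilde C^{-1}D^{-1}+X^TX)^{-1}D^{-1},
$$
whose trace is at most $s^2T$. So $T/u$ is non-increasing in $u=|X_i|^2$, when the direction of $X_i$ and the other columns are fixed. Chebyshev's association inequality, under the law of $u$ weighted by $u$, gives
$$
\mathbb E[Tu]\le\mathbb E[T]\,\frac{\mathbb Eu^2}{\mathbb Eu}=(p+2)\,\mathbb E[T]. \qquad ∎
$$

### 2.4 A nearly Gaussian rule that obeys the constraints

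Put
$$
m=\min(1,\Phi_*),\qquad \tau=\max_{C\in\mathcal C}\sum_{i>4p}s_i(C).
$$
By (2.3), $\tau\le\Phi_*$. The point of the next lemma is that its bounds involve neither $K$ nor $N$.

**Lemma 4.** *Let $C\in\mathcal C$ be positive definite, let $a\ge2$, and put $q=2e^{-(a-1)^2/2}$. The hypotheses of Lemma 3 can be met with*
$$
\tilde C\succeq\frac{C}{(a+1)^2},\qquad\kappa=24a^2pmq,\qquad\Delta=2(m+\tau)q .
$$

*Proof.* We clip a Gaussian vector, then hide the large directions of the clipping error inside a second, independent vector.

If $v$ is centred Gaussian with $\mathbb E|v|^2\le1$, Gaussian concentration gives $\mathbb P(|v|>1+s)\le e^{-s^2/2}$. Integrating,
$$
\mathbb E(|v|-a)_+^2\le q,\qquad 2\,\mathbb E\big(\ln(|v|/a)\big)_+\le\mathbb E(|v|-a)_+\le q. \tag{2.8}
$$

*Step 1: weights for the groups.* Put $r^2=2(m+\tau)$ and $f(s)=\int_0^s(1-r^2/x)_+\,dx/x$. Over positive $\mu_k$ with sum $1$, minimize $\operatorname{Tr}f(S)$, where
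$$
S=\sum_kV_kV_k^T/\mu_k .
$$
The objective diverges at the boundary of the simplex, so an interior minimum exists. At that minimum define
$$
H=(I-r^2S^{-1})_+,\qquad d=\operatorname{Tr}H,\qquad E_k=S^{-1/2}V_k/\sqrt{\mu_k},\qquad B_k=H^{1/2}E_k .
$$
Stationarity says that $\operatorname{Tr}(V_k^THS^{-1}V_k)/\mu_k^2$ does not depend on $k$. Multiplying by $\mu_k$ and summing shows that the common value is $d$. Therefore
$$
\sum_kE_kE_k^T=I,\qquad\sum_kB_kB_k^T=H\prec I,\qquad\|B_k\|_F^2=d\mu_k. \tag{2.9}
$$
The first identity implies $|\sum_kE_kx_k|^2\le\sum_k|x_k|^2$. Inspecting eigenvalues also gives $\|S^{1/2}(I-H)\|\le r$.

*Step 2: $d\le8pm$.* Suppose $d>0$, and let $u\sim\mathcal N(0,I)$. The vectors $B_k^Tu/\sqrt{d\mu_k}$ have unit mean square, and $V$ maps them to $(SH/d)^{1/2}u$. So $SH/d\in\mathcal C$. Its eigenvalues are $r^2h_i/((1-h_i)d)$, where the $h_i\in[0,1)$ are those of $H$.

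The definition of $\tau$ now gives $\tau\ge r^2(d-4p)/d$. Since $r^2>2\tau$, we get $d\le8p$. The second bound in (2.3) gives
$$
\Phi_*\ge\sum_i\frac{r^2h_i}{(1-h_i)d+pr^2h_i}\ge\min(r^2,d/p).
$$
If $\Phi_*\le1$, then $r^2>\Phi_*$, so $d\le p\Phi_*$. In both cases $d\le8pm$.

*Step 3: a soft clipping map.* Still assuming $d>0$, put $a_k=a\sqrt{d\mu_k}$ and
$$
\varphi_k(v)=
\begin{cases}v,&|v|\le a_k,\\[2pt] a_k\,(2-a_k/|v|)\,v/|v|,&|v|>a_k.\end{cases}
$$
Then $|\varphi_k|\le2a_k$ and $|v-\varphi_k(v)|\le(|v|-a_k)_+$. The Jacobian of $\varphi_k$ is continuous and symmetric, with eigenvalues between $\rho_k=\min(1,a_k^2/|v|^2)$ and $1$.

With $v_k=B_k^Tu$, define
$$
e'=\sum_kE_k\big(v_k-\varphi_k(v_k)\big),\qquad \mathcal T(u)=u-H^{1/2}e'.
$$
By (2.8) and (2.9), $\mathbb E|e'|^2\le dq$. The Jacobian of $\mathcal T$ is symmetric and satisfies
$$
I\succeq\nabla\mathcal T\succeq I-H+\sum_k\rho_kB_kB_k^T\succeq I-H .
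$$
So $\mathcal T$ is an odd diffeomorphism of $\mathbb R^N$ with $|\mathcal T(u)|\le|u|$.

Consider a unit eigenvector $x$ of the third matrix in this chain. Its eigenvalue is a convex combination of $1$ and the $\rho_k$, in which $\rho_k$ has weight $|B_k^Tx|^2$. Using concavity of the logarithm and summing over an eigenbasis gives
$$
\ln\det\nabla\mathcal T\ge d\sum_k\mu_k\ln\rho_k .
$$
By (2.8), the relative entropy of $\mathcal T(u)$ with respect to $\mathcal N(0,I)$ is therefore
$$
\mathbb E\Big[\tfrac12\big(|\mathcal T(u)|^2-|u|^2\big)-\ln\det\nabla\mathcal T\Big]\le dq. \tag{2.10}
$$
Finally put $z_k'=\varphi_k(v_k)/(2a_k)$ and $b=2a\sqrt d$. Then $|z_k'|\le1$, and
$$
Vz'=b^{-1}S^{1/2}(H^{1/2}u-e')=b^{-1}S^{1/2}\big[H^{1/2}\mathcal T(u)-(I-H)e'\big]. \tag{2.11}
$$

*Step 4: the rule.* Write $C=V\Gamma V^T$ and draw $g\sim\mathcal N(0,\Gamma)$ independently of $u$. Let $z_k$ be the projection of $g_k$ on the ball of radius $a$. Then
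$$
Vz=Vg-S^{1/2}e,\qquad e=\sum_k\sqrt{\mu_k}\,E_k(g_k-z_k),\qquad\mathbb E|e|^2\le q .
$$
Define
$$
\theta=\frac{V(z+z')}{a+1}\in\Theta,\qquad u'=\mathcal T(u)-bH^{1/2}e,\qquad\tilde\theta=\frac{Vg+b^{-1}(SH)^{1/2}u'}{a+1}.
$$
By (2.11),
$$
(a+1)(\tilde\theta-\theta)=S^{1/2}(I-H)(e+e'/b).
$$
Hence $\mathbb E|\tilde\theta-\theta|^2\le4r^2q/(a+1)^2\le r^2q$, as required.

Given $g$, the vector $u'$ is a translate of the centred vector $\mathcal T(u)$. By (2.10), the relative entropy of $(g,u')$ with respect to $\mathcal N(0,\Gamma)\otimes\mathcal N(0,I)$ is at most
$$
dq+\tfrac12b^2q\le3a^2dq\le24a^2pmq .
$$
The same bound holds for the linear image $\tilde\theta$, with $\tilde C=(C+SH/b^2)/(a+1)^2$.

If $d=0$, take $\theta=Vz/(a+1)$ and $\tilde\theta=Vg/(a+1)$, and use $\|S^{1/2}\|\le r$. ∎

### 2.5 Proof of Theorem 1

*A bound for all sizes.* Lemma 4 gives
$$
2\kappa+(p+2)\Delta\le60a^2p\Phi_*q,\qquad\Delta\le4\Phi_*q .
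$$
Take $a^2=c\ln(2+p\Phi_*)$, with $c$ large enough that the first quantity is below $\ln2-\frac12$ and the second is below $\Phi_*/(8(a+1)^2)$. Apply (2.6) and let $C$ approach a maximizer of $\Phi$. We obtain $\epsilon_{\rm opt}\ge\Phi_*/(8(a+1)^2)$, so
$$
\Phi_*\le c\,\epsilon_{\rm opt}\ln(2+p\Phi_*). \tag{2.12}
$$

*Stability of the response function.* Now fix $\gamma\in(0,1/10)$, and assume $p\ge p_0(\gamma)$ and $\Phi_*\le p^{1/4}$. Let $C_*$ and $C_\tau$ attain $\Phi_*$ and $\tau$, and let $C_1\in\mathcal C$ be positive definite. For $a\ge2$, to be chosen below, put
$$
C=(1-2\gamma)C_*+\gamma C_\tau+\gamma C_1,\qquad L=(a+1)^2C^{-1},\qquad\tau_L=\sum_{i>4p}l_i^{-1}.
$$
Then
$$
\frac{(1-2\gamma)\Phi_*}{(a+1)^2}\le\Phi(L^{-1})\le\Phi_*,\qquad\tau_L\ge\frac{\gamma\tau}{(a+1)^2}.
$$
Let $G,\Omega$ belong to $L$. Lemma 2 and (2.3) give $G\le2\Phi_*$ and $\tau_L\le2G$. Set
$$
\lambda=\frac{\gamma p\,(1+\tau_L/4)}{(1+G)^2},
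$$
so that $\lambda(1+G)\le p$.

Let $G',\Omega'$ belong to $L+\lambda I$. Then $\Omega'\ge\Omega$ and $G'\le G$. At $x=\Omega'+\lambda$ we have $G'=\sum_i(l_i+x)^{-1}$ and
$$
\Psi(x)=p+\lambda(1+G')\le2p .
$$
So at most $4p$ of the $l_i$ are at most $x$. It follows that
$$
\lambda(1+G)\ge\Psi(x)-\Psi(\Omega)=(x-\Omega)\Big[1+\sum_i\frac{l_i}{(l_i+x)(l_i+\Omega)}\Big]\ge(x-\Omega)\Big(1+\frac{\tau_L}4\Big).
$$
Thus $x\le(1+\gamma)\Omega$ and $G'\ge G/(1+\gamma)$. Applying Lemma 2 to both $L$ and $L+\lambda I$,
$$
\Phi\big((L+\lambda I)^{-1}\big)\ge\frac{(1-5\gamma)\Phi_*}{(a+1)^2}. \tag{2.13}
$$

*The sharp bound.* Apply Lemma 4 to $C$. Since $\tilde C^{-1}\preceq L$, the first term in (2.5) is bounded below by (2.13). For the second term, use $m+\tau\le2m(1+\tau)$ to get
$$
2\kappa+p\Delta\le100a^2pm(1+\tau)q,\qquad\lambda\ge\frac{\gamma^2p(1+\tau)}{4(a+1)^2(1+2\Phi_*)^2}.
$$
As $m(1+\Phi_*)\le2\Phi_*$,
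$$
\frac{2\kappa+p\Delta}\lambda\le c\,\gamma^{-2}a^4q\,\Phi_*(1+\Phi_*).
$$
Choose $(a+1)^2=(2+\gamma)\ln(1+\Phi_*)+c_\gamma$. For large enough $c_\gamma$, the last expression is at most $\gamma\Phi_*/(a+1)^2$, and $\Delta\le\gamma^2\Phi_*/(a+1)^2$. Then (2.5) gives $\sqrt{\epsilon_{\rm opt}}\ge(1-7\gamma)\sqrt{\Phi_*}/(a+1)$, that is,
$$
\Phi_*\le(1-7\gamma)^{-2}\,\epsilon_{\rm opt}\big[(2+\gamma)\ln(1+\Phi_*)+c_\gamma\big]. \tag{2.14}
$$

*Conclusion.* For (a), take $\gamma=1/20$. Either (2.14) applies, or $p\le\max(p_0,\Phi_*^4)$ and we use (2.12). In both cases $\Phi_*\le c\,\epsilon_{\rm opt}\ln(2+\Phi_*)$. This first gives $\Phi_*\le c(1+\epsilon_{\rm opt})^2$, and then
$$
\Phi_*\le c\,\epsilon_{\rm opt}\ln(2+\epsilon_{\rm opt}). \tag{2.15}
$$

For (b) with $p$ large, (2.15) shows that $\Phi_*\le p^{1/4}$, so (2.14) applies. It also shows that $\ln(1+\Phi_*)\le(1+\gamma)\ln(1+\epsilon_{\rm opt})+c_\gamma$. Substitute this in (2.14) and rename $\gamma$. For the finitely many remaining $p$, the error $\epsilon_{\rm opt}$ is bounded and (2.15) suffices. Lemma 1 completes both parts. ∎

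## 3 Diagonal input covariance

Suppose every group has $M$ weights, and $\Xi$ is diagonal and constant within each group. The groups may be viewed as independent sources of input. Let $j_M$ be the first positive zero of $J_{M/2-1}$, and put
$$
\Pi_M=(2j_M/M)^2 .
$$
Thus $\Pi_1=\pi^2$, $\Pi_2\approx5.78$ and $\Pi_3=4\pi^2/9$, while $\Pi_M\to1$ as $M\to\infty$.

**Theorem 2.** *In this setting, the weight decay $\sigma^2M/R_k^2$ on group $k$ attains $\epsilon_{\rm gauss}=\epsilon_{\rm lin}$, and*
$$
\epsilon_{\rm gauss}\le\Pi_M\,\epsilon_{\rm opt}.
$$
*For every $M$ the constant $\Pi_M$ is the smallest possible, even for isotropic inputs and equal bounds $R_k$.*

These decays are those of Saad (1996, section 3.2), evaluated at the largest permitted norms.

### 3.1 Optimal weight decay

The constraints have the form $|\theta_k|\le v_k$. Let $C$ equal $v_k^2/M$ times the identity on group $k$. The corresponding posterior mean is the stated weight decay.

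Its error is a constant plus a nonnegative quadratic form in $\theta$, invariant under separate orthogonal maps of the groups. The error is therefore largest when all $|\theta_k|=v_k$, where it equals $\Phi(C)$. A rule drawn uniformly from this product of spheres has covariance $C$. By (2.2), $\epsilon_{\rm lin}=\epsilon_{\rm gauss}=\Phi(C)$.

Let $\phi$ be the first Dirichlet eigenfunction of the unit ball in $\mathbb R^M$. It is positive inside the ball and satisfies $-\nabla^2\phi=j_M^2\phi$. The density proportional to $\phi^2$ has Fisher information matrix $(4j_M^2/M)I=M\Pi_MI$. Its coordinates have variance less than $1/M$, so $\Pi_M>1$ by the Cramér–Rao inequality.

Give the vectors $\theta_k/v_k$ this density, independently. The resulting prior vanishes on the boundary of $\Theta$ and has Fisher information $\Pi_MC^{-1}$. The van Trees inequality (Gill and Levit, 1995) bounds the mean error matrix of any learner below by the inverse of the total information, which given $X$ is $\Pi_MC^{-1}+X^TX$. Hence
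$$
\epsilon_{\rm opt}\ge\Phi(C/\Pi_M)\ge\Phi(C)/\Pi_M .
$$

### 3.2 A nonlinear learner

With slightly fewer examples than weights and a strong signal, most of the error lies in the kernel of $X$. One Newton step within that kernel can exploit the shape of the constraints.

Let $F$ be a subset of the closed unit ball of $\mathbb R^D$, and let $J,\Lambda\ge1$. Call a $C^2$ map $\psi:\mathbb R^D\to\mathbb R^D$ a *$(J,\Lambda)$-field for $F$* if:

- $|\psi|\le\Lambda$ on the unit ball;
- its first and second derivatives have operator norm at most $\Lambda$ everywhere;
- $2\operatorname{div}\psi-|\psi|^2\ge DJ$ on $F$.

**Lemma 5.** *Suppose each of $F_1,\dots,F_n$ has a $(J,\Lambda)$-field. Let $2\le k\le nD/2$, $\delta=k/(nD)$ and $\beta^2\ge1/(\delta^3n)$. From $nD-k$ examples $y=\beta Xz+\eta$ one can form an estimate $\hat z$, with values in the product of unit balls, such that for every $z\in F_1\times\dots\times F_n$,*
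$$
\mathbb E|\hat z-z|^2\le\frac kJ\,\big(1+c\Lambda^3\sqrt\delta\big)^2 .
$$

The proof is in Appendix B.

### 3.3 Sharpness of the constant

The function $\phi$ extends to a smooth solution of $-\nabla^2\phi=j_M^2\phi$ on all of $\mathbb R^M$. For small $\gamma>0$, the field $\psi(z)=-2\nabla_z\ln\phi\big(z/(1+\gamma)\big)$ is smooth near the closed unit ball. There it satisfies
$$
2\operatorname{div}\psi-|\psi|^2=\frac{4j_M^2}{(1+\gamma)^2}.
$$
After a smooth cutoff outside the ball, it is a $(J,\Lambda)$-field with $D=M$, $J=M\Pi_M/(1+\gamma)^2$ and some $\Lambda=\Lambda(M,\gamma)$.

Take $n$ groups with $v_k=\beta=(\delta^3n)^{-1/2}$, and $p=nM-k$ examples, where $k=\delta nM$. Here $1/\delta$ is a large integer and $n$ is any multiple of $2/\delta$. Lemma 5 gives $\epsilon_{\rm opt}\le(1+\gamma)\beta^2k/J$. On the other hand, (2.3) gives $\epsilon_{\rm gauss}=\Phi(C)\ge\beta^2k/M$. The ratio is at least $\Pi_M/(1+\gamma)^3$, which completes the proof of Theorem 2. ∎

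## 4 Input covariance with off-diagonal elements

With correlated inputs no constant bound survives, and the coefficient $2$ in Theorem 1(b) is exact.

**Theorem 3.** *For every $\gamma>0$ and every sufficiently large $\epsilon$, there is $\alpha<1$ with the following property. For infinitely many $N$ there is an input covariance such that, with $p=\alpha N$ examples and the constraints $|w^0_i|\le1$,*
$$
\epsilon_{\rm opt}\le\epsilon\qquad\text{and}\qquad\epsilon_{\rm lin}\ge(2-\gamma)\,\epsilon\ln\epsilon .
$$

Together with Theorem 1(b), this gives
$$
\limsup_{p\to\infty}\ \sup\{\epsilon_{\rm gauss}:\ \epsilon_{\rm opt}\le\epsilon\}=(2+o(1))\,\epsilon\ln\epsilon\qquad(\epsilon\to\infty), \tag{4.1}
$$
where the supremum is over all problems with $p$ examples.

The idea is to give the inputs a very large variance in most directions. The data then locate the rule in a low-dimensional slice of the cube. We choose a slice with long spikes, which defeat affine learners, and small volume, which helps nonlinear ones.

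### 4.1 Slices of the cube

Fix $\gamma\in(0,1/10)$. For a large integer $t$, put $\ell=\ln t$ and let $D$ be the power of two in $[\ell^5,2\ell^5)$.

**Lemma 6.** *For all sufficiently large $t$ there is a $tD\times D$ matrix $A$ with entries $\pm1$, whose first $D$ rows form a Hadamard matrix, such that every nonempty set*
$$
F(b)=\{z:\ |z|\le1,\ \|Az+b\|_\infty\le1+1/D\},\qquad b\in\mathbb R^{tD},
$$
*has a $(J,\Lambda)$-field with $J=2\ell D/(1+4\gamma)$ and $\Lambda=2D^8$.*

*Proof. Volume.* Choose the remaining rows independently and uniformly. The Hadamard rows force $Q=\{z:\|Az\|_\infty\le1\}$ to lie in the unit ball. Put $\rho^2=(1+2\gamma)/(2\ell)$. Recall that a ball of radius $\rho$ in $\mathbb R^D$ has volume at most $(2\pi e\rho^2/D)^{D/2}$.

For $z$ in the unit ball, obtain $z^\circ$ by setting to zero the coordinates larger than $\ell^{-2}$ in modulus. There are at most $i=\lceil\ell^4\rceil$ of these. So the points with $|z^\circ|\le\rho$ are covered by $\binom Di$ products of $[-1,1]^i$ with a ball of radius $\rho$ in dimension $D-i$. Since $i\ln D=o(D)$, their total volume is at most $(2\pi e\rho^2/D)^{D/2}e^{o(D)}$.

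For the other points we use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1). It concerns a sum of independent centred variables, each bounded by $h$, with total variance $\rho^2$. If $1/\rho$ is large enough and $h/\rho^2$ small enough in terms of $\gamma$, the sum exceeds $1$ with probability at least $\exp(-(1+\gamma)/(2\rho^2))$.

Let $|z^\circ|>\rho$ and let $x$ be a random row. Apply this bound to $\rho\,x\cdot z^\circ/|z^\circ|$, with $h=\ell^{-2}$. Conditioning on the discarded coordinates and using symmetry,
$$
\mathbb P(|x\cdot z|>1)\ge\mathbb P(x\cdot z^\circ>1)\ge t^{-(1+\gamma)/(1+2\gamma)}.
$$
For large $t$ it follows that
$$
\mathbb P(z\in Q)\le\exp\big(-(t-1)D\,t^{-(1+\gamma)/(1+2\gamma)}\big)\le\rho^D .
$$
Integrating over the unit ball, we find a matrix $A$ for which
$$
\operatorname{vol}Q\le\Big(\frac{(1+3\gamma)\pi e}{\ell D}\Big)^{D/2}. \tag{4.2}
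$$

*Fisher information.* Let $z$ have any law on $F=F(b)$. Put $Y=z+sZ$, with $s=D^{-2}$ and $Z$ an independent standard Gaussian vector. The positive integer $\nu=\lceil\|Z\|_1/D\rceil$ has mean at most $2$, hence entropy at most $2\ln2$. Moreover,
$$
\|AY+b\|_\infty\le R:=1+(1+\nu)/D .
$$
If $F'=\{y:\|Ay+b\|_\infty\le R\}$, then $(F'-F')/2\subset RQ$. By Brunn–Minkowski, $\operatorname{vol}F'\le R^D\operatorname{vol}Q$. Conditioning on $\nu$ and using (4.2), the differential entropy of $Y$ satisfies
$$
h(Y)\le\ln\operatorname{vol}Q+5\le\frac D2\ln\frac{2\pi e}J
$$
for large $t$. The inequality of Stam (1959) states that the Fisher information $\mathcal I(Y)$, taken as a trace, is at least $2\pi eD\,e^{-2h(Y)/D}$. So $\mathcal I(Y)\ge DJ$.

*The field.* The Bayes error for estimating $z$ from $Y$ equals $Ds^2-s^4\mathcal I(Y)$ (Brown, 1971). Since $F$ is compact, the minimax theorem (Wald, 1950) supplies an estimator $f$ whose error at every $z\in F$ is at most the largest Bayes error. That is at most $Ds^2-s^4DJ$. Since $F$ is convex, we may take $f$ to have values in $F$.

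Put $\bar f(z)=\mathbb Ef(z+sZ)$ and $\psi=(z-\bar f)/s^2$. Gaussian integration by parts and Bessel's inequality give
$$
\mathbb E|f-z|^2\ge|\bar f-z|^2+s^2\|\nabla\bar f\|_F^2\ge s^4|\psi|^2+Ds^2-2s^4\operatorname{div}\psi .
$$
Hence $2\operatorname{div}\psi-|\psi|^2\ge DJ$ on $F$.

Finally, $|f|\le1$. Differentiating the Gaussian kernel bounds the first two derivatives of $\bar f$ by $1/s$ and $2/s^2$. All the required bounds on $\psi$ therefore hold with $\Lambda=2/s^4$. ∎

### 4.2 The input covariance

Put $\delta=D^{-50}$, let $n$ be any multiple of $2/\delta$, and set
$$
N=tnD,\qquad k=\delta nD,\qquad p=N-k .
$$
Then $\alpha=1-\delta/t$ does not depend on $n$.

Split $w^0\in[-1,1]^N$ into $n$ blocks of length $tD$. Write each block uniquely as $Az_i+b_i$, where the first $D$ entries of $b_i$ vanish. The Hadamard rows give $|z_i|\le1$. Collect the $z_i$ into $z\in\mathbb R^{nD}$, and the remaining entries of the $b_i$ into $b\in\mathbb R^{(t-1)nD}$.

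We choose the input covariance for which, in (2.1),
$$
\theta=(\beta z,\,Tb),
$$
where $\beta^2\ge1/(\delta^3n)$ and $T$ will be large. This is possible because the map $w^0\mapsto\theta$ is linear and invertible.

Write $X=[X_1,X_2]$ accordingly, and let $X_2^+$ be the pseudoinverse of $X_2$. Let the columns of $U$ be an orthonormal basis, depending only on $X_2$, for the orthogonal complement of its range. Then
$$
U^Ty=\beta U^TX_1z+U^T\eta \tag{4.3}
$$
is a set of $p'=nD-k$ examples for $z$ alone. Given $X_2$, the pair $(U^TX_1,U^T\eta)$ is independent of $(X_2^+X_1,X_2^+\eta)$. The mean of an inverse Wishart matrix gives
$$
\varrho:=1+\mathbb E\operatorname{Tr}(X_2^TX_2)^{-1}=\frac{p-1}{p'-1}\in[t,2t].
$$

### 4.3 Generalization error of affine learners

Draw each $z_i$ uniformly from the $2D$ points $\pm(1-\gamma)e_j$, where the $e_j$ are the coordinate vectors. Draw each entry of $b$ uniformly from $\pm\gamma$, with all choices independent. Since $A$ has entries $\pm1$, the rule lies in the cube. Its covariance is
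$$
C=\operatorname{diag}(l^{-1}I,\ \gamma^2T^2I),\qquad l^{-1}=(1-\gamma)^2\beta^2/D .
$$
As $T\to\infty$, the posterior covariance increases to $(\operatorname{diag}(lI,0)+X^TX)^{-1}$. The diagonal blocks of this limit are
$$
\Sigma_{11}=(lI+X_1^TUU^TX_1)^{-1},\qquad
\Sigma_{22}=(X_2^TX_2)^{-1}+X_2^+X_1\Sigma_{11}X_1^T(X_2^+)^T .
$$
By the independence noted above, $1+\Phi(C)\to\varrho\,(1+\mathbb E\operatorname{Tr}\Sigma_{11})$. The matrix $U^TX_1$ has a kernel of dimension $k$, so $\operatorname{Tr}\Sigma_{11}\ge k/l$. By (2.2),
$$
\liminf_{T\to\infty}\,(1+\epsilon_{\rm lin})\ge\varrho\Big(1+(1-\gamma)^2\frac{\beta^2k}D\Big). \tag{4.4}
$$

### 4.4 Generalization error of a nonlinear learner

Suppose first that the learner is told a vector $\bar b$ with $\|\bar b-b\|_\infty\le1/D$. Then $z_i\in F(\bar b_i)$ for every $i$. Since $\Lambda^3\sqrt\delta=8/D$, Lemmas 5 and 6 applied to (4.3) give, for large $t$,
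$$
\mathbb E|\hat z-z|^2\le(1+\gamma)k/J .
$$
Estimate the two parts of $\theta$ by $\beta\hat z$ and $X_2^+(y-\beta X_1\hat z)$. The error in the second part is $X_2^+(\beta X_1(z-\hat z)+\eta)$. By independence again,
$$
1+\epsilon_g=\varrho\,\big(1+\beta^2\,\mathbb E|\hat z-z|^2\big).
$$

It remains to obtain $\bar b$ from the data. Fix an integer $Q_0$, and choose $i$ uniformly from $\{0,\dots,Q_0-1\}$. Let $\bar b$ be the coordinatewise rounding of $b$ to the grid $(\mathbb Z+i/Q_0)/D$. The learner uses instead the rounding of $\hat b=X_2^+y/T$, and puts $\hat z=0$ if one of the resulting slices is empty. Only countably many slices occur, so their fields can be chosen in advance.

Each coordinate of $b$ is at distance less than $1/(2Q_0D)$ from a rounding boundary for at most one $i$. The two roundings therefore differ with probability at most
$$
N/Q_0+\mathbb P\big(\|\hat b-b\|_\infty\ge1/(2Q_0D)\big).
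$$
Since $T(\hat b-b)=X_2^+(\beta X_1z+\eta)$, the second term tends to zero as $T\to\infty$, uniformly over the rules. Whichever rounding is used, the loss is at most
$$
4\beta^2n+\|X_2^+\|^2\big(2\beta\sqrt n\,\|X_1\|+|\eta|\big)^2 .
$$
This is integrable and depends on neither $T$ nor the rule. Letting $T\to\infty$ and then $Q_0\to\infty$,
$$
\limsup_{T\to\infty}\,(1+\epsilon_{\rm opt})\le\varrho\Big(1+(1+\gamma)\frac{\beta^2k}J\Big). \tag{4.5}
$$

### 4.5 Choice of the parameters

Given a large $\epsilon$, take $t=\lfloor\epsilon^{1-\gamma}\rfloor$. Choose $\beta$ so that the right side of (4.5) equals $\epsilon$. Then $\beta^2k\ge\epsilon^\gamma/8$. The requirement $\beta^2\ge1/(\delta^3n)$ reads $\beta^2k\ge D^{101}$, and it holds because $D\le2(\ln\epsilon)^5$.

For large $T$ we therefore have $\epsilon_{\rm opt}\le\epsilon$. The right side of (4.4) equals
$$
\varrho+\frac{(1-\gamma)^2}{1+\gamma}\,\frac{2\ln t}{1+4\gamma}\,(\epsilon-\varrho).
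$$
Since $\varrho\le2\epsilon^{1-\gamma}$, this gives $\epsilon_{\rm lin}\ge(2-c\gamma)\,\epsilon\ln\epsilon$ for large $\epsilon$ and $T$. Renaming $\gamma$ proves Theorem 3. ∎

## 5 Discussion

We have compared general Gaussian priors with arbitrary learners, given bounds on the norms of disjoint groups of weights. When some learner achieves an error below the noise level, a Gaussian prior is within an absolute constant factor of it, however many groups there are. For large errors, Eq. (4.1) gives the worst loss to leading order. For independent sources, Saad's weight decays can be improved by a factor approaching $\Pi_M$ and by no more.

Since $\Xi$ is arbitrary, Theorem 1 also covers groups defined in a rotated basis. An example is a bound on the mean of a block of weights together with a bound on the deviations from that mean, which is the structure behind Saad's off-diagonal prior. The lower bound in Theorem 3 applies to every affine learner, so it cannot be avoided by shifting the mean of the prior or adapting the prior to the training inputs.

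The results have limits. Both examples lie close to $\alpha=1$, and the correlated one has a badly conditioned input covariance. We have not addressed the cost of computing its nonlinear learner. The coefficient $2$ in the upper bound is proved only for $\epsilon_{\rm opt}\le p^{1/5}$. The best constant for small errors with correlated inputs is not determined here.

## A Accuracy of the response function

We prove Lemma 2. Take $L$ diagonal and $p$ large, and write $\Phi=\Phi(L^{-1})$. Let
$$
R=\Big(I+\sum_jX_jX_j^T/l_j\Big)^{-1},
$$
and let $R_i$ be the same matrix with column $i$ omitted. Put $Y_i=X_i^TR_iX_i$, $\omega=\operatorname{Tr}R$ and $\bar\omega=\mathbb E\omega$. Schur complements give
$$
\Sigma_{ii}=\frac1{l_i+Y_i},\qquad p-\omega=N-\operatorname{Tr}L\Sigma=\sum_i\frac{Y_i}{l_i+Y_i}. \tag{A.1}
$$

*Concentration.* By eigenvalue interlacing, $\omega\le\operatorname{Tr}R_i\le\omega+1$. For the same reason, replacing one row of $X$ changes $\operatorname{Tr}L\Sigma$, and hence $\omega$, by at most $1$.

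Put $s=p^{2/3}$. Apply the bounded differences inequality to $\omega$, and Bernstein's inequality to $Y_i$ given $R_i$, noting that $0\preceq R_i\preceq I$. This yields
$$
\mathbb P(|Y_i-\bar\omega|>s)\le\pi_p:=4\exp(-cp^{1/3}).
$$

*Location of $\bar\omega$.* Since $\mathbb EY_i\le\bar\omega+1$, Jensen's inequality in (A.1) gives $\Psi(\bar\omega+1)\ge p$. So $\bar\omega+1\ge\Omega$.

With $x=(\bar\omega-s)_+$, the same identity gives $(1-\pi_p)\Psi(x)\le p$, so $\Psi(x)\le p+1$. As $\Psi'\ge1$, we get $x\le\Omega+1$. Thus $|\bar\omega-\Omega|\le s+1$.

*Lower bound.* By Jensen's inequality again,
$$
\Phi\ge\sum_i\frac1{l_i+\Omega+s+2}\ge\frac{G\,\Omega}{\Omega+s+2}=\frac{p-\Omega}{\Omega+s+2}.
$$
The hypothesis $\Phi\le p^{1/4}$ now forces $\Omega\ge p^{3/4}/2$. Hence $s/\Omega\to0$ and $\Phi\ge(1-o(1))G$.

*Upper bound.* Splitting according to whether $|Y_i-\bar\omega|\le s$, and using Cauchy–Schwarz,
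$$
(l_i+\Omega)\,\mathbb E\Sigma_{ii}\le\frac\Omega{\Omega-2s-1}+\sqrt{\pi_p}\,\Big(1+\Omega\sqrt{\mathbb EY_i^{-2}}\Big). \tag{A.2}
$$
Let $\mathcal J=\{j:l_j\le1\}$. From $\Psi(\Omega)=p$,
$$
|\mathcal J|\le(p-\Omega)(1+1/\Omega)\le p-5,\qquad\sum_{j\notin\mathcal J}l_j^{-1}\le(1+\Omega)G\le2p .
$$
Choose a $p\times5$ matrix $U$ with orthonormal columns, orthogonal to the $X_j$ with $j\in\mathcal J\setminus\{i\}$ and depending only on them. Restricting the formula $Y_i=\max_v(2v\cdot X_i-v^TR_i^{-1}v)$ to the range of $U$ gives
$$
Y_i\ge\frac{|U^TX_i|^2}{1+\sum_{j\notin\mathcal J,\,j\ne i}|U^TX_j|^2/l_j}.
$$
The squared norms here are independent $\chi^2_5$ variables, and $\mathbb E(\chi_5^2)^{-2}=1/3$. So $\mathbb EY_i^{-2}\le cp^2$. The right side of (A.2) is therefore $1+o(1)$, uniformly in $i$, $N$ and $L$. Dividing by $l_i+\Omega$ and summing over $i$ gives $\Phi\le(1+o(1))G$. ∎

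## B Error of the Newton step

We prove Lemma 5. Put $n_1=nD$. For $v=(v_1,\dots,v_n)$ define
$$
\psi(v)=(\psi_i(v_i))_{i\le n},\qquad\zeta(v)=\max\Big(\frac{\operatorname{div}\psi(v)}{n_1},\frac J2\Big).
$$
We have $J\le2\Lambda$ and $\frac12\le\zeta\le\Lambda$. The function $\zeta$ is $\Lambda/\sqrt n$-Lipschitz, so $1/\zeta$ is $4\Lambda/\sqrt n$-Lipschitz.

Let $P$ be the projection on the kernel of $X$. It is uniformly distributed among projections of rank $k$. Define
$$
\mathcal S(v)=v-P\psi(v)/\zeta(v).
$$
The estimate $\hat z$ is the projection of $\mathcal S(X^+y/\beta)$ on the product of unit balls. This last projection can only reduce the error. Below, $\|\cdot\|_2$ denotes the root mean square norm.

*Noise.* We have $X^+y/\beta=z-h+e$, where $h=Pz$ and $e=X^+\eta/\beta$. Moreover,
$$
\mathbb E|e|^2=\frac{n_1-k}{(k-1)\beta^2}\le2\delta^2n .
$$
Since $|h|\le|z|\le\sqrt n$, we have $|\psi(z-h)|\le2\Lambda\sqrt n$. The Lipschitz bounds then give
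$$
|\mathcal S(z-h+e)-\mathcal S(z-h)|\le11\Lambda^2|e| .
$$

*Expansion.* Put $\zeta_0=\zeta(z)$ and $\zeta_1=\zeta(z-h)$. The defining inequality of the fields gives $2\zeta_0\ge J+|\psi(z)|^2/n_1$, with $\zeta_0=\operatorname{div}\psi(z)/n_1$. So the matrix $W=\nabla\psi(z)-\zeta_0I$ has trace zero and norm at most $2\Lambda$.

By Taylor's formula,
$$
\psi(z-h)=\psi(z)-\zeta_0h-Wh+\xi,\qquad|\xi|^2\le\Lambda^2\sum_i|h_i|^4 .
$$
Using $Ph=h$,
$$
\mathcal S(z-h)-z=-\frac{P\psi(z)}{\zeta_0}+\Big(\frac1{\zeta_0}-\frac1{\zeta_1}\Big)P\big(\psi(z)-\zeta_0z\big)+\frac{PWh-P\xi}{\zeta_1}. \tag{B.1}
$$

*The first two terms.* For a fixed vector $v\neq0$, the ratio $|Pv|^2/|v|^2$ has a beta law with mean $\delta$ and second moment at most $3\delta^2$.

The inequality of arithmetic and geometric means gives $\zeta_0^2\ge J|\psi(z)|^2/n_1$. So the first term in (B.1) has mean square
$$
\delta|\psi(z)|^2/\zeta_0^2\le k/J .
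$$
For the second term, $|1/\zeta_0-1/\zeta_1|\le4\Lambda|Pz|/\sqrt n$ and $|\psi(z)-\zeta_0z|\le2\Lambda\sqrt n$. By Cauchy–Schwarz its root mean square is at most $c\Lambda^2\delta\sqrt n$.

*The last term.* It vanishes if $z=0$. Otherwise, rotation invariance gives
$$
h=|z|\sqrt B\,u,\qquad u=\sqrt B\,\frac z{|z|}+\sqrt{1-B}\,v,
$$
where $B$ has the beta law above and $v$ is an independent uniform unit vector orthogonal to $z$. Writing $v$ as a normalized Gaussian vector, and using $\operatorname{Tr}W=0$, gives
$$
\mathbb E|v_i|^4\le c/n^2,\qquad\mathbb E(v^TWv)^2\le c\Lambda^2/n_1 .
$$
The first estimate implies $\mathbb E\sum_i|h_i|^4\le c\delta^2n$. Hence $\|\xi\|_2\le c\Lambda\delta\sqrt n$.

Given $h$, we have $P=uu^T+P'$, where $P'$ is a uniform projection of rank $k-1$ in the orthogonal complement of $z$ and $h$. Also $(k-1)/(n_1-2)\le\delta$, and $|u^TWu|\le6\Lambda\sqrt B+|v^TWv|$. Therefore
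$$
\mathbb E|PWh|^2\le\mathbb E\big[|h|^2(u^TWu)^2\big]+\delta\,\mathbb E|Wh|^2\le c\Lambda^2\delta^2n .
$$

Collecting these estimates,
$$
\|\hat z-z\|_2\le\sqrt{k/J}+c\Lambda^2\delta\sqrt n .
$$
Finally, $\delta\sqrt n=\sqrt{\delta k/D}\le\sqrt{2\Lambda\delta}\,\sqrt{k/J}$, which proves the lemma. ∎
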